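# A Quasi-Polynomial Approximation Scheme for Dynamic Stochastic Fleet Composition with Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fleet of $m$ vehicle types that starts empty and can be changed in each of $n$ periods, subject to a limit $p_{\max}$ on its size. Each type has its own net purchase price in $[1,U]$ and a random convex period cost with values in $[0,U]$, which covers ownership, maintenance and hiring. The costs may be arbitrarily correlated across types and periods. They are accessed through a simulator that can continue any history. For every fixed $\varepsilon>0$, we give a randomized algorithm whose expected cost is at most $1+\varepsilon$ times that of the best nonanticipative policy. It uses integer fleets, never exceeds the size limit, and takes $\exp(O(\ln^{11}(3mnp_{\max}U)))$ steps. As a special case, weighted paging from an empty cache has such a scheme for every request process that can be simulated in this way.

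**Keywords:** Fleet Composition, Multistage Stochastic Integer Programming, Approximation Scheme, Proximity, Weighted Paging

## 1. Introduction

A fleet operator rarely commits to one fleet for good. Forecasts change, vehicles are sold, and other types take their place. Each replacement loses the difference between purchase price and resale value, while each shortage is met by hiring. When the fleet size is limited, the vehicle types compete for places, and the right decision today depends on what the operator expects to learn later.

The balance between owning and hiring was studied by Kirby [15], and buying and selling over time by Simms et al. [20]. Loxton, Lin, and Teo [16] solved the stochastic problem with several types and a size limit when the fleet is fixed for the whole horizon. Their method rests on two facts: the state of the dynamic program is a single number, and the integer constraints can be relaxed without loss. Both fail once the fleet may respond to new information.

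General methods for multistage problems do not fill this gap. The sampling schemes of Swamy and Shmoys [21] need a fixed number of stages, and the scheme of Halman and Nannicini [11] needs a scalar state. Coester and Tudose [8] treat task systems with Markov requests on an explicit state space, which here would be exponentially large. Cetin, Chen, and Goldberg [6] and Zhang and Jaillet [23] allow long horizons and general correlations, but their errors are additive and proportional to the horizon. Bansal and Coester [2] obtain a logarithmic competitive ratio for a fractional allocation problem closely related to ours.

The problem also contains weighted paging, with pages as vehicle types. For equal weights and Markov requests, Karlin, Phillips, and Raghavan [13] obtained a constant factor relative to the best online policy. The algorithm of Lund, Phillips, and Reingold [17] achieves factor 2, as shown in [18]. For unequal weights, constant factors are known with independent requests [9, 10], and for stochastic requests with perfect predictions of next-request times [7]. For unequal weights and general correlations, the best factor we know of is $O(\log p_{\max})$, achieved in polynomial time and against the offline optimum [1, 14].

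In this paper, we show that the dynamic problem with separable convex costs and a simulator can be solved within any fixed factor $1+\varepsilon$. The running time is quasi-polynomial in $m$, $n$, $p_{\max}$ and the cost range $U$. We first solve the continuous relaxation. We then prove that some near-optimal integer policy, at every period, either is empty or differs from a rounding of the relaxed solution in only logarithmically many vehicles. This proximity theorem replaces the exactness of the relaxation in [16]. Finally, we optimize over this moving neighbourhood, using a linear formulation in which probabilities may be negative.

Several ingredients come from earlier work. Evaluating gradient steps recursively on a scenario tree is due to [6, 23], and our update rule is from [5]. We use the online covering method of [4] and the balanced rounding of [1]. Comparing two complementary solutions is a classical route to proximity [12]. The last step adapts preconditioning by oblivious routing [19, 24] and random ball growing [3] to routes that cannot see the future. We prove each of these in the form needed.

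## 2. Problem Formulation

A *scenario* $\omega=(\omega_1,\dots,\omega_n)$ is drawn from a finite set of arbitrary size. Its distribution does not depend on our decisions. At the start of period $t$, we know the *history* $\omega^t=(\omega_1,\dots,\omega_t)$ and choose the number $p_{it}$ of type-$i$ vehicles to own.

Owning $p$ vehicles of type $i$ during period $t$ costs $f_{it}(p)$. In the model of [16], with requirement $q_{it}$ and fixed, variable and hiring costs $\alpha_i$, $\beta_i$ and $\gamma_i>\beta_i$, this is the convex function
$$f_{it}(p)=\alpha_ip+E\{\beta_i\min(q_{it},p)+\gamma_i\max(q_{it}-p,0)\mid\omega^t\}.$$
Let $b_i$ be the purchase price of a type-$i$ vehicle less its resale value. With $p_{i0}=0$, the problem is
$$
\begin{aligned}
\text{Minimize}\quad&E\Big\{\sum_{t=1}^n\sum_{i=1}^m\big[f_{it}(p_{it})+b_i\max(p_{it}-p_{i,t-1},0)\big]\Big\}\\
\text{subject to}\quad&\sum_{i=1}^mp_{it}\le p_{\max},\qquad p_{it}\in\mathbb Z_{\ge0}\text{ a function of }\omega^t.
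\end{aligned}\tag{1}
$$
We make three assumptions.

- **(A1)** Each $f_{it}$ is determined by $\omega^t$, is convex on $\{0,\dots,p_{\max}\}$, and takes values in $[0,U]$.
- **(A2)** The prices satisfy $1\le b_i\le U$.
- **(A3)** Given any history, a simulator returns an independent scenario from the conditional distribution.

A simulator call, a cost evaluation, an arithmetic operation and a uniform random number each count as one step. Our linear programs have matrices with entries $0,\pm1$, so they take polynomially many steps [22]. Put $\mathcal L=\ln(3mnp_{\max}U)$.

**Theorem 2.1.** *Fix $\varepsilon>0$. Under (A1)–(A3), there is a randomized algorithm that chooses $p_{it}$ period by period and always satisfies the constraints of Problem (1). Its expected cost is at most $1+\varepsilon$ times the optimal value of Problem (1), and it takes $\exp(O(\mathcal L^{11}))$ steps.*

The integer constraints matter. Take $m=n=3$, $p_{\max}=2$, $b_i=\gamma_i=3$ and $\alpha_i=\beta_i=0$. In period 1, each type needs one vehicle with probability $1/3$. In period 2, one uniformly random type needs a vehicle, and that type is announced at the start of the period. In period 3, every type needs a vehicle.

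Buying half a vehicle of each type and topping up the announced type costs $10.5$. An integer policy pays at least $9$ in purchases and period-3 hires. If it initially owns at most one type, it pays at least $2$ more in period 1. If it owns two types, it pays $1$ in period 1, and a further $3$ when the third type is announced. So every integer policy costs at least $11$.

### 2.1. Individual vehicles

Write $k=p_{\max}$. Give each type $k$ *units*, so that there are $N=mk$ in total. If unit $j$ is the $\ell$th unit of type $i$, put $w_j=b_i/2$. Let $a_{jt}$ and $h_{jt}$ be the positive and negative parts of $f_{it}(\ell)-f_{it}(\ell-1)$. For $x,x'\in[0,1]^N$, define
$$f_t(x)=a_t\cdot x+h_t\cdot(\mathbf 1-x),\qquad d(x,x')=\sum_jw_j|x_j-x'_j|.$$
Write $|x|$ for the $\ell_1$ norm, and call $x$ *feasible* if $|x|\le k$. A trajectory with $x_0=x_{n+1}=0$ has cost
$$C(x)=\sum_{t=1}^nf_t(x_t)+M(x),\qquad M(x)=\sum_{t=1}^{n+1}d(x_{t-1},x_t).$$
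If $x_t$ consists of the first $p_{it}$ units of each type, then the cost in (1) equals $C(x)+\sum_{i,t}\min_pf_{it}(p)$. By convexity, no other choice of units with the same counts is cheaper. The added sum is nonnegative and independent of the policy, so it suffices to approximate the minimum of $E\,C(x)$.

A *fractional policy* chooses a feasible $x_t\in[0,1]^N$ as a function of $\omega^t$. An *integer policy* also has $x_t\in\{0,1\}^N$. Let $\mathrm{LP}\le\mathrm{OPT}$ be the two optimal values. From now on $0<\varepsilon\le1/2$, and
$$\delta=\varepsilon/n,\qquad W=3(n+1)NU.$$
Every trajectory costs at most $W$, even if $\delta$ is added in each period. Constants in error terms $O(\varepsilon)$ are absolute. Other implied constants may depend on $\varepsilon$.

### 2.2. Additive errors

It suffices to achieve expected cost $(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon)$. To see this, let $\tau$ be the first period with $\sum_{t\le\tau}f_t(0)>\varepsilon$. Keep the fleet empty until $\tau$, and then run such an algorithm with accuracy $\varepsilon^2$ on the remaining conditional problem.

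Forcing an optimal policy to stay empty before $\tau$ adds at most $\varepsilon$ to its cost. It adds nothing unless the policy buys a vehicle, and then its cost is already at least $1$. So waiting loses a factor of at most $1+\varepsilon$. If $\tau$ occurs, every integer trajectory costs at least $\varepsilon$, which absorbs the additive error $O(\varepsilon^2)$.

## 3. Preliminary Results

This section solves the relaxation and constructs a coarse integer algorithm for later use.

### 3.1. Gradient steps on the scenario tree

Suppose that each history carries finitely many variables $z_e\ge0$ with prices $0<c_e\le W$. Suppose also that at most $\nu$ variables lie along any scenario. An *assignment* gives a value to each variable of each history, so it is automatically nonanticipative. Along a scenario, write $c\cdot z=\sum_ec_ez_e$.

**Lemma 3.1.** *For each scenario $\omega$, let $\Phi_\omega$ be a convex function of the variables along $\omega$. Suppose a deterministic routine returns, at each positive point, a subgradient $g$ with $|g_e|\le\Lambda c_e$, where $\Lambda\ge1$. Then there is a random assignment $z$ such that*
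$$E\,\Phi_\omega(z)\le E\{\Phi_\omega(z^*)+2\varepsilon\,c\cdot z^*\}+\varepsilon$$
*for every assignment $z^*$ with values in $[0,1]$. The values of $z$ at any history can be found with $(n+1)^{O(R)}$ calls to the routine and the simulator, where $R=\lceil\Lambda^2\varepsilon^{-2}\ln(\nu W)\rceil$.*

*Proof.* Put $\eta=\varepsilon/\Lambda^2$ and $z^1_e=1/(\nu c_e)$. In round $r$, each history draws one independent continuation and evaluates the subgradient at $z^r$ along it. For each variable $e$ of that history, let $g^r_e$ be the resulting component, and set
$$z^{r+1}_e=z^r_e(1-\eta g^r_e/c_e).$$
Let $z$ be the average of $z^1,\dots,z^R$. One update needs the previous values at no more than $n+1$ histories. Drawing continuations on first use and storing them gives the stated number of calls.

Fix $e$, and write $u_r=c_ez^r_e$, $u^*=c_ez^*_e$ and $\ell_r=g_e^r/c_e$. Then $\sum_r\ell_ru_r=(u_1-u_{R+1})/\eta$. Since $\ln(1-s)\ge-s-s^2$ for $|s|\le1/2$,
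$$-\sum_r\ell_r\le\eta^{-1}\ln(u_{R+1}/u_1)+\eta R\Lambda^2.$$
Also $u^*\ln(u/u_1)-u\le u^*\ln(\nu W)$ for every $u>0$. Hence
$$\frac1R\sum_rg^r_e(z^r_e-z^*_e)\le\frac{u_1+u^*\ln(\nu W)}{\eta R}+\varepsilon u^*\le\frac\varepsilon\nu+2\varepsilon u^*.$$

Sum this over the variables along the true scenario $\omega$, and take expectations. Condition on the samples from rounds before $r$. Then $z^r_e-z^*_e$ depends only on the history carrying $e$. Given that history, its sampled continuation has the same law as $\omega$. We may therefore replace $g^r_e$ by the corresponding component of the subgradient of $\Phi_\omega$ at $z^r$. Convexity completes the proof. □

### 3.2. A covering formulation

Consider trajectories that start from a feasible integer fleet $s$ just before period $t_0$. With sums over $t_0\le r\le t$, put
$$F_t(x)=\sum_rf_r(x_r),\quad M_t(x)=\sum_rd(x_{r-1},x_r),\quad Q_t(x)=\sum_r2w\cdot(x_{r-1}-x_r)^+.$$
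Thus $M_t(x)=Q_t(x)+w\cdot(x_t-s)$.

We first collect small shortage costs into batches. For each unit $j$, accumulate the numbers $h_{jt}$. When the balance reaches $\varepsilon w_j$, release all of it as $\tilde h_{jt}$. In other periods put $\tilde h_{jt}=0$. Let $H_{jt}<\varepsilon w_j$ be the balance left after period $t$, and let $\tilde F_t$ be $F_t$ with $\tilde h$ in place of $h$. Summation by parts gives
$$F_t(x)-\tilde F_t(x)=H_t\cdot(\mathbf1-x_t)+\sum_rH_{r-1}\cdot(x_r-x_{r-1}).$$
Therefore
$$\big|F_t(x)-\tilde F_t(x)-H_t\cdot(\mathbf1-s)\big|\le2\varepsilon M_t(x).\tag{2}$$

For each $j$ and $t$, introduce variables $v_{jt}$, $\xi_{jt}$ and $\zeta_{jt}$ with prices $2w_j$, $\tilde h_{jt}$ and $a_{jt}$. They pay for sale, absence and ownership, respectively. A variable of price zero is omitted and treated as $+\infty$. Write $z$ for all these variables, of which there are at most $\nu=3nN$. Define
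$$Y_{j,t_0-1}=1-s_j,\qquad Y_{jt}(z)=\min\{1,\ Y_{j,t-1}(z)+v_{jt},\ \xi_{jt}\}.$$
The constraints of period $t$ are
$$\sum_jY_{jt}(z)\ge N-k,\qquad Y_{jt}(z)+\zeta_{jt}\ge1\quad\text{for all }j.\tag{3}$$
Their left sides are concave and nondecreasing in $z$.

A feasible trajectory $x$ gives a solution $z(x)$, namely $v_t=(x_{t-1}-x_t)^+$, $\xi_t=\mathbf1-x_t$ and $\zeta_t=x_t$. Indeed, $Y_t\ge\mathbf1-x_t$ by induction. Its price through period $t$ is $\tilde F_t(x)+Q_t(x)$.

Let $\operatorname{dist}_t(z)$ be the least price of a vector $\Delta z\ge0$ for which $z+\Delta z$ satisfies (3) through period $t$. This is the value of a linear program. It is convex and nonincreasing in $z$, and its slope in coordinate $e$ is at least $-c_e$.

**Lemma 3.2.** *Put $\Lambda=(16/\varepsilon)\log_2(4\nu)$. A deterministic polynomial-time procedure reads the data and $z\ge0$ period by period, and produces a feasible fractional trajectory $x$ with*
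$$\tilde F_t(x)+Q_t(x)\le c\cdot z+\Lambda\operatorname{dist}_t(z)\qquad\text{for every }t.$$
*Here $c\cdot z$ includes only periods up to $t$.*

*Proof.* We construct nondecreasing corrections $\Delta z^t$ such that $z+\Delta z^t$ satisfies (3) through period $t$.

Work in phases, with an initial budget $B=0$. Whenever $\operatorname{dist}_t(z)>B$, start a new phase with $B=2\operatorname{dist}_t(z)$. The phase maintains a vector $u$, and each variable enters it with value $u^0_e=B/(\nu c_e)$. While $z+u$ violates a constraint seen so far, take a supergradient $A\ge0$ of its left side. Put $\kappa=\max_eA_e/c_e$ and replace each $u_e$ by
$$u_e\big(1+A_e/(\kappa c_e)\big).$$

Let $u^*$ be an optimal correction for the latest period of the phase, so $c\cdot u^*\le B$. By concavity, $A\cdot u^*>A\cdot u$ at every step. The step raises $c\cdot u$ by $A\cdot u/\kappa$. It raises
$$\sum_ec_eu^*_e\log_2(u_e/u^0_e)$$
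by at least $A\cdot u^*/\kappa$, because $\log_2(1+\theta)\ge\theta$ on $[0,1]$. Thus $T=c\cdot u/B$ satisfies $T\le1+\log_2(\nu T)$, which gives $T\le2\log_2(4\nu)$. Each step doubles a coordinate, so there are polynomially many steps.

Let $\Delta z^t$ be the sum of the vectors of all phases so far. The budgets at least double, so
$$c\cdot\Delta z^t\le8\log_2(4\nu)\operatorname{dist}_t(z).$$

Now put $x_t=\mathbf1-Y_t(z+\Delta z^t)$. This is feasible by (3), and its batched period cost is covered by the corrected variables $\xi_t$ and $\zeta_t$. The decrease of $x_j$ in period $t$ is at most the corrected $v_{jt}$, plus the increases made in this period to earlier variables $v_{jr}$ and $\xi_{jr}$. These earlier variables have prices at least $\varepsilon w_j$. Every increase is therefore charged at most $2/\varepsilon$ times its price, and the bound follows. □

**Theorem 3.1.** *Under (A1)–(A3), there is a random fractional policy $y$ with*
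$$E\,C(y)\le(1+O(\varepsilon))\mathrm{LP}+O(\varepsilon).$$
*It can be evaluated at any history in $\exp(O(\mathcal L^4))$ steps.*

*Proof.* Take $s=0$ and $t_0=1$, and add $2w_j$ to $a_{jn}$ in the covering formulation. Since $M(x)=Q_n(x)+2w\cdot x_n$, the price of $z(x)$ becomes $\tilde C(x)=\tilde F_n(x)+M(x)$.

Apply Lemma 3.1 to $\Phi_\omega(z)=c\cdot z+\Lambda\operatorname{dist}_n(z)$, with $z^*=z(x^*)$ for an optimal fractional policy $x^*$. Subgradients come from the dual linear program, and $R=O(\mathcal L^3)$. Lemma 3.2 converts the result into a policy $y$ with
$$E\,\tilde C(y)\le(1+2\varepsilon)E\,\tilde C(x^*)+\varepsilon.$$
By (2), we have $C(y)\le(1+2\varepsilon)\tilde C(y)+|H_n|$ and $\tilde C(x^*)+|H_n|\le(1+2\varepsilon)C(x^*)$. Combining these inequalities proves the theorem. □

### 3.3. A coarse integer algorithm

**Lemma 3.3.** *Let $G=\lceil9W/\delta\rceil$. From any start $(s,t_0)$, a deterministic polynomial-time online procedure produces feasible integer trajectories $T^1,\dots,T^G$ with the following property. For some $K=O(\mathcal L)$ with $K\ge1$, every $t$, and every feasible trajectory $x^*$ from the same start,*
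$$\frac1G\sum_{g=1}^G(F_t+M_t)(T^g)\le K\,(F_t+M_t)(x^*)+\delta.$$

*Proof.* Write $C^*=(F_t+M_t)(x^*)$, and let $x$ be the output of Lemma 3.2 for $z=0$. By (2),
$$\operatorname{dist}_t(0)\le3C^*,\qquad H_t\cdot(\mathbf1-s)\le C^*,\qquad(\tilde F_t+M_t)(x^*)\le2C^*.$$
A unit with $s_j=0$ has $x_{jt}=0$ until its first batch is released. Once this happens, it contributes at least $\varepsilon w_j$ to $(\tilde F_t+M_t)(x^*)$. Hence $M_t(x)\le Q_t(x)+2C^*/\varepsilon$. Using (2) again,
$$(F_t+M_t)(x)\le(6\Lambda+1+4/\varepsilon)C^*.$$

Round $x$ down to multiples of $1/G$, which adds at most $W/G$ to its cost. We maintain $G$ fleets, initially equal to $s$, whose average is this rounded vector. Call level $\ell$ *balanced* if the numbers of units with $w_j\ge2^\ell$ in any two fleets differ by at most one. We keep all levels balanced. The lowest level counts all units, so each fleet is feasible at the end of each update.

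To raise coordinate $j$ by $1/G$, add $j$ to a fleet that lacks it, and mark that fleet. Visit the levels downward from $\lfloor\log_2w_j\rfloor$. On reaching level $\ell$, the higher levels are balanced. The counts at level $\ell$ and below are the old counts, plus one for the marked fleet.

Suppose the marked fleet exceeds another by two at level $\ell$. It then has more units with weights in $[2^\ell,2^{\ell+1})$. Move one such unit that the other fleet lacks, and move the mark with it. This balances level $\ell$ and preserves the invariant. Lowering a coordinate is symmetric.

The total movement for one elementary change is at most $w_j+\sum_{2^\ell\le w_j}2\cdot2^{\ell+1}\le9w_j$. Period costs are affine, so their average is unchanged. □

## 4. Solving the Dynamic Fleet Composition Problem

### 4.1. Proximity

Define
$$D_0=\frac5\varepsilon\ln\frac{2nW}\varepsilon,\qquad L=\frac{e^{1/\varepsilon}}\varepsilon,\qquad D_1=D_0e^L.$$
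Thus $D_1=O(\mathcal L)$ for fixed $\varepsilon$. The next lemma finds a policy close to $y$ that, in every period, either fits inside a feasible integer fleet or leaves spare places.

**Lemma 4.1.** *Let $y$ be a fractional policy and $\pi$ an optimal integer policy. There are $D\in[D_0,D_1]$ and a fractional policy $x$ such that:*

1. *$|x_t-y_t|\le3D$ at every history;*
2. *at every history, either $x_t\le\pi_t$ coordinatewise or $|x_t|\le k-D$;*
3. *$E\,C(x)\le(1+5\varepsilon)(\mathrm{OPT}+E\,C(y))-\mathrm{LP}$.*

*Proof.* Choose $u$ uniformly from $[0,1)$. Independently, choose $\ln D$ uniformly from $[\ln D_0,\ln D_1]$. Put unit $j$ in class $\lfloor\varepsilon\ln w_j-u\rfloor$, and let $\underline w_j$ be the lower weight boundary of its class. Weights within a class differ by a factor of at most $e^{1/\varepsilon}$, and
$$E\,\underline w_j=w_j\int_0^1e^{-s/\varepsilon}\,ds\le\varepsilon w_j.\tag{4}$$

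For a vector $g\ge0$, let $\Theta_Dg$ keep mass $\min(D,|g|)$ of $g$, taking the heaviest classes first and reducing the last class proportionally. Explicitly, suppose the class of $j$ has mass $A>0$ and the heavier classes have mass $A'$. Then
$$(\Theta_Dg)_j=\lambda^D_j(g)\,g_j,\qquad\lambda^D_j(g)=\min\{1,(D-A')^+/A\}.$$
If $A=0$, put $\lambda_j^D(g)=0$.

In each period, let $g^+=(\pi-y)^+$ and $g^-=(y-\pi)^+$, and define
$$x=y+\Theta_Dg^+-\Theta_{2D}g^-,\qquad\bar x=\pi-\Theta_Dg^++\Theta_Dg^-.$$
Both vectors lie coordinatewise between $y$ and $\pi$, and property 1 is immediate. If $|g^-|\le2D$, then $x\le\pi$. Otherwise $|x|\le|y|+D-2D\le k-D$. This proves property 2. Moreover,
$$|\bar x|\le|\pi|+(|g^-|-|g^+|)^+=\max(|\pi|,|y|)\le k.$$
So $\bar x$ is also a fractional policy, and $E\,C(\bar x)\ge\mathrm{LP}$.

*Period costs.* Write $x_j=y_j+\lambda_j(\pi_j-y_j)$ and $\bar x_j=\pi_j-\bar\lambda_j(\pi_j-y_j)$, and put $\mu_j=\lambda_j-\bar\lambda_j\ge0$. If $\pi_j\ge y_j$, then $\mu_j=0$. Otherwise $\mu_j=\lambda_j^{2D}(g^-)-\lambda_j^D(g^-)$. Since $\lambda^D_j$ is nondecreasing in $D$ and lies in $[0,1]$,
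$$E\mu_j\le(\ln2)/L\le\varepsilon.\tag{5}$$
We have $x_j+\bar x_j=y_j+\pi_j-\mu_jg_j^-$ and $g^-_j\le1-\pi_j$. Averaging over $u$ and $D$ therefore gives
$$E\{f_t(x_t)+f_t(\bar x_t)\}\le f_t(y_t)+(1+\varepsilon)f_t(\pi_t).\tag{6}$$

*Movement.* Interpolate $y$ and $\pi$ linearly between two consecutive periods, and define $x$ and $\bar x$ by the same formulas along the segment. They are continuous and piecewise smooth. With dots denoting derivatives, at all but finitely many points,
$$|\dot x_j|+|\dot{\bar x}_j|\le|\dot y_j|+(1+\mu_j)|\dot\pi_j|+\big(|\dot\lambda_j|+|\dot{\bar\lambda}_j|\big)|\pi_j-y_j|.\tag{7}$$
The last term is read as zero when $\pi_j=y_j$.

Fix $g\in\{g^+,g^-\}$ and $D'\in\{D,2D\}$. At most one class has a coefficient $\lambda=\lambda^{D'}_j(g)$ strictly between 0 and 1, and only that coefficient can vary. For this class, $A\dot\lambda=-\dot A'-\lambda\dot A$. Consequently,
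$$\sum_jw_j|\dot\lambda^{D'}_j|\,g_j\le\sum_j|\dot g_j|\Big(\underline w_j+e^{1/\varepsilon}w_j\,\lambda^{D'}_j\,\mathbf 1[\lambda^{D'}_j<1]\Big).\tag{8}$$
The first term accounts for changes in heavier classes, and the second for changes within the class.

When $0<\lambda^{D'}_j<1$, we have $\lambda_j^{D'}\le D'/(A+A')<1$. As $\ln D'$ is uniform on an interval of length $L$,
$$E\{\lambda^{D'}_j\mathbf1[\lambda^{D'}_j<1]\}\le\frac1L\int_0^\infty e^{-s}\,ds=\frac1L.$$
Together with (4), this bounds the expectation of (8) by $2\varepsilon\sum_jw_j|\dot g_j|$.

Multiply (7) by $w_j$ and sum over $j$. Apply the last bound twice to $g^+$ and twice to $g^-$, use (5), and integrate along all segments. We obtain
$$E\{M(x)+M(\bar x)\}\le(1+5\varepsilon)\big(M(y)+M(\pi)\big).$$
Add (6), average over scenarios, and subtract $E\,C(\bar x)\ge\mathrm{LP}$. Property 3 holds on average over $u$ and $D$, so it holds for some choice of them. □

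Draw independent thresholds $\theta_1,\dots,\theta_N$ uniformly from $[0,1)$, once for the whole horizon. For $x\in[0,1]^N$, define
$$\hat x_j=\big(x_j-\varepsilon(1-x_j)\big)^+,\qquad\operatorname{rd}(x)_j=\mathbf1[\hat x_j>\theta_j].$$
Given a fractional policy $y$, let $\mathcal S_t$ consist of the empty fleet and all feasible integer fleets within $\ell_1$ distance $12D_1$ of one of $\operatorname{rd}(y_1),\dots,\operatorname{rd}(y_t)$.

**Theorem 4.1.** *For each choice of thresholds there is an integer policy $P$ with $P_t\in\mathcal S_t$ such that, averaging also over the thresholds,*
$$E\,C(P)\le(1+\varepsilon)\big[(1+5\varepsilon)(\mathrm{OPT}+E\,C(y))-\mathrm{LP}\big]+\varepsilon.$$

*Proof.* Take $x$ and $D$ from Lemma 4.1, and put $X_t=\operatorname{rd}(x_t)$. The map $x_j\mapsto\hat x_j$ is $(1+\varepsilon)$-Lipschitz. It also satisfies $\hat x_j\le x_j$ and $1-\hat x_j\le(1+\varepsilon)(1-x_j)$. Hence
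$$E\,C(X)=E\,C(\hat x)\le(1+\varepsilon)E\,C(x).$$

Fix a scenario and a period. If $x_t\le\pi_t$, then $X_t\le\pi_t$, so $X_t$ is feasible. Otherwise, let $V=\sum_j\min(x_{jt},1-x_{jt})$. The sum $|X_t|$ has mean at most $k-D-\varepsilon V$ and variance at most $2V$. Bernstein's inequality, with deviation $\varepsilon V+D$, gives
$$\Pr(|X_t|>k)\le e^{-\varepsilon(\varepsilon V+D)/5}\le\frac\varepsilon{2nW}.$$
Next, $|X_t-\operatorname{rd}(y_t)|$ is a sum of independent indicators with mean at most $6D$. By the Chernoff bound, it exceeds $12D$ with probability at most $e^{-2D}\le\varepsilon/(2nW)$.

Let $P$ follow $X$ until one of these two events occurs, and stay empty from that period on. This happens with probability at most $\varepsilon/W$, and every trajectory costs at most $W$. □

### 4.2. Optimizing within the neighbourhood

Let $\mathcal S_1\subseteq\dots\subseteq\mathcal S_n$ be any sets of feasible integer fleets that contain $0$, with $\mathcal S_t$ determined by $\omega^t$. Put $\mathcal S_{n+1}=\mathcal S_n$.

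For each scenario, form a graph with vertices $(s,t)$, where $s\in\mathcal S_t$ and $1\le t\le n+1$. Those with second coordinate $t$ form *layer* $t$. There are two kinds of edges:

- a *trading edge* of length $d(s,s')$ from $(s,t)$ to $(s',t)$, for $s\ne s'$;
- a *holding edge* of length $f_t(s)+\delta$ from $(s,t)$ to $(s,t+1)$.

Trajectories correspond to paths from the source $(0,1)$ to the sink $(0,n+1)$. Let $\Gamma\ge W$ bound the number of vertices. The *full graph* is defined in the same way using all feasible integer fleets. For a signed flow $\Psi$ in it, write $\|\Psi\|=\sum_ec_e|\Psi_e|$, where $c_e$ is the edge length.

Let $\rho$ be the shortest-path distance in the smaller graph when edge directions are ignored. A shortest path from an earlier layer to a later one can be taken to move forward in time. Indeed, keep its last crossing between each pair of consecutive layers from the first endpoint to the second, and join these crossings by single trading edges. Thus $\rho(u,v)$ is known once the later of the two layers has been reached.

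**Lemma 4.2.** *For every vertex $v$ of the smaller graph, there is a unit flow $R_v$ from $v$ to the sink in the full graph with the following properties.*

1. *It uses no layer before that of $v$, and its values on the holding edges of period $t$ are determined by $\omega^t$.*
2. *For every edge $e=(v,v')$ of the smaller graph, $\|R_v-R_{v'}\|\le O(\mathcal L^2\ln\Gamma)\,c_e$.*

*These flows can be computed in time polynomial in $\Gamma$.*

*Proof.* Use scales $\Delta_\ell=2^\ell\delta$ for $0\le\ell\le J=\lceil\log_2(W/\delta)\rceil$.

*Centres.* Order the vertices by layer, breaking ties lexicographically, and put $\kappa=\lceil\log_2\Gamma\rceil$. At a scale $\Delta$, give each vertex an independent radius that exceeds $r$ with probability
$$\varphi(r)=\big((1-r/\Delta)^+\big)^\kappa.$$
The *centre* of $v$ is the first vertex $u$ whose radius exceeds $\rho(u,v)$. It comes no later than $v$ and lies within distance $\Delta$ of $v$. Its distribution is given by the probabilities
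$$\varphi(\rho(u,v))\prod_{u'<u}\big(1-\varphi(\rho(u',v))\big),$$
which are known when the layer of $v$ is reached.

For an edge $e=(v,v')$, put $r_u=\min\{\rho(u,v),\rho(u,v')\}$. The centres of $v$ and $v'$ differ only if the first ball containing either vertex contains exactly one. Since $\varphi$ is convex,
$$\varphi(r)-\varphi(r+c_e)\le\frac{\kappa c_e}\Delta\big((1-r/\Delta)^+\big)^{\kappa-1}\le\frac{\kappa c_e}\Delta\big(2\varphi(r)+2^{1-\kappa}\big).$$
The centres therefore differ with probability at most
$$\frac{\kappa c_e}\Delta\sum_u\big(2\varphi(r_u)+2^{1-\kappa}\big)\prod_{u'<u}\big(1-\varphi(r_{u'})\big)\le\frac{4\kappa c_e}\Delta.\tag{9}$$

*Lifetimes.* Let $u_\ell$ be the centre of $v$ at scale $\Delta_\ell$, using independent radii at different scales. Every edge has length at least $\delta$, so $u_0=v$.

Let $\sigma_\ell$ be the last layer containing a vertex within distance $3\Delta_\ell$ of $u_\ell$. Whether $\sigma_\ell>t$ is known in period $t$, because the distance from $u_\ell$ to layer $t+1$ is attained at the end of a period-$t$ holding edge. Clearly $\sigma_\ell$ is at least the layer of $v$, and $\sigma_J=n+1$. A vertex within $3\Delta_\ell$ of $u_\ell$ is within
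$$3\Delta_\ell+\Delta_\ell+\Delta_{\ell+1}=3\Delta_{\ell+1}$$
of $u_{\ell+1}$. Hence $\sigma_0\le\sigma_1\le\dots\le\sigma_J$.

*Routes.* Let $T_u^g$ be the trajectories of Lemma 3.3 started at vertex $u$, and choose one index $g$ uniformly. The lemma remains true when $\delta$ is added to each period cost. So the expected length of $T^g_{u_\ell}$ up to its arrival in layer $\sigma_\ell$ is at most $3K\Delta_\ell+\delta\le4K\Delta_\ell$.

The route from $v$ consists of the following segments.

- Segment 0 follows $T^g_{u_0}$ until it arrives in layer $\sigma_0$.
- For $1\le\ell\le J$, segment $\ell$ trades in layer $\sigma_{\ell-1}$ to the fleet with which $T^g_{u_\ell}$ arrives there. It then follows $T^g_{u_\ell}$ until it arrives in layer $\sigma_\ell$.
- Segment $J$ ends with a trade to the empty fleet.

Let $R_v$ be the expected flow of this route. Property 1 follows from the construction.

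For $\ell\ge1$, segment $\ell$ depends on $v$ only through $u_{\ell-1}$ and $u_\ell$. Its initial trade costs at most the lengths of the two trajectories over their lifetimes, plus $\rho(u_{\ell-1},u_\ell)\le2\Delta_\ell$. The final trade costs at most $W\le\Delta_J$. Thus each segment, including segment 0, has length $O(K\Delta_\ell)$ on average over $g$.

Couple the routes of $v$ and $v'$ by using the same radii and the same $g$. By (9), their segments $\ell$ differ with probability $O(\kappa c_e/\Delta_\ell)$, and otherwise they cancel. Summing over $\ell$ gives
$$\|R_v-R_{v'}\|=O(\kappa KJ)\,c_e,$$
which is property 2. Finally, the expected flow of each segment is a sum over two centres and one index $g$, so it can be computed in polynomial time. □

**Theorem 4.2.** *Under (A1)–(A3), there is a randomized integer policy whose expected cost is at most $(1+2\varepsilon)E\,C(P)+O(\varepsilon)$ for every integer policy $P$ with $P_t\in\mathcal S_t$. It needs $\exp(O(\mathcal L^5\ln^3\Gamma))$ steps and listings of the sets $\mathcal S_t$.*

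*Proof.* Assign a variable $z_e\ge0$ of price $c_e$ to each directed edge of the smaller graph. Edges leaving layer $t$ or lying in it belong to the history $\omega^{\min(t,n)}$. Let $\beta_v(z)$ be inflow minus outflow at $v$, plus one at the source and minus one at the sink. Define
$$\Psi(z)=z+\sum_v\beta_v(z)R_v,\qquad\Phi_\omega(z)=\|\Psi(z)\|.$$
Then $\Psi(z)$ is a signed unit flow from source to sink. It is affine in $z$, so $\Phi_\omega$ is convex. Raising $z_e$ by one, for $e=(v,v')$, changes $\Psi$ by a unit on $e$ plus $R_{v'}-R_v$. By Lemma 4.2, Lemma 3.1 applies with $\Lambda=O(\mathcal L^2\ln\Gamma)$ and $\nu\le\Gamma^2$. This gives $R=O(\mathcal L^4\ln^3\Gamma)$.

If $z^*$ is the path of $P$, then all imbalances vanish and $\Phi_\omega(z^*)=c\cdot z^*=C(P)+\varepsilon$. We therefore obtain $z$ with
$$E\|\Psi(z)\|\le(1+2\varepsilon)E\,C(P)+O(\varepsilon).$$

It remains to remove the negative flow. Let $\psi_t$ be the signed measure on fleets given by the period-$t$ holding edges of $\Psi(z)$. It has total mass one and is determined by $\omega^t$. Let $\psi_0$ and $\psi_{n+1}$ be the point mass at the empty fleet. Write $\|\cdot\|_d$ for the transportation norm of the metric $d$. Conservation of flow gives
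$$\sum_{t=1}^n\sum_sf_t(s)|\psi_t(s)|+\sum_{t=1}^{n+1}\|\psi_t-\psi_{t-1}\|_d\le\|\Psi(z)\|.\tag{10}$$

We maintain a probability distribution $\mu_t$ for the actual fleet, starting with $\mu_0=\psi_0$. In period $t$, compute an optimal transportation plan from $\mu_{t-1}+\psi_t^-$ to $\psi_t^+$. Its cost is $\|\psi_t-\mu_{t-1}\|_d$. Move the actual fleet according to the plan's conditional distribution at the current fleet. This produces a distribution $\mu_t\le\psi_t^+$, at some expected trading cost $\chi_t$.

The rest of the plan transports $\psi_t^-$ to $\psi_t^+-\mu_t$. Consequently,
$$\chi_t+\|\psi_t-\mu_t\|_d\le\|\psi_t-\mu_{t-1}\|_d\le\|\psi_t-\psi_{t-1}\|_d+\|\psi_{t-1}-\mu_{t-1}\|_d.$$
Summing over $t$ bounds the trading cost by the second term in (10). Since $\mu_t\le\psi_t^+$, the period costs are bounded by the first term. Every fleet used is a vertex of the full graph, so it is integer and feasible. □

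### 4.3. The algorithm

**Algorithm 4.1.** (Computes a near-optimal policy for Problem (1).)

1. Pass to individual units, and keep the fleet empty until the period $\tau$ of Section 2.2. Apply the remaining steps to the conditional problem, with accuracy $\varepsilon^2$.
2. Define $y$ by Theorem 3.1, evaluating it only at histories where it is requested.
3. Draw the thresholds, which together with $y$ define the sets $\mathcal S_t$ of Section 4.1.
4. Run the policy of Theorem 4.2 on these sets, using fresh samples.
5. In each period, let $p_{it}$ be the number of selected units of type $i$.

*Proof of Theorem 2.1.* Condition on the samples defining $y$ and on the thresholds. The sets $\mathcal S_t$ are then fixed functions of the history, and Theorem 4.2 applies with the policy $P$ of Theorem 4.1. Now average over the conditioning. Theorem 3.1 and $\mathrm{LP}\le\mathrm{OPT}$ give expected cost at most
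$$(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon).$$
Section 2.2 removes the additive term, and rescaling $\varepsilon$ gives the stated factor.

Each $\mathcal S_t$ has at most $1+n(N+1)^{12D_1}$ elements, so we may take $\ln\Gamma=O(\mathcal L^2)$. Listing a set takes $\exp(O(\mathcal L^4))$ steps. By Theorem 4.2, the total is $\exp(O(\mathcal L^{11}))$. □

## 5. Application and Discussion

In weighted paging, a cache holds at most $k$ of $m$ pages. Each requested page must be in the cache, and fetching page $i$ costs $b_i$.

**Corollary 5.1.** *Fix $\varepsilon>0$. Consider weighted paging from an empty cache, with fetch costs in $[1,U]$ and $n$ requests from a process satisfying (A3). A randomized online algorithm with cache size $k$ achieves at most $1+\varepsilon$ times the expected cost of the best online algorithm, in $\exp(O(\ln^{11}(3mnkU)))$ steps.*

*Proof.* Put $p_{\max}=k$. Let $f_{it}(p)=2U\max(1-p,0)$ if page $i$ is requested in period $t$, and $f_{it}=0$ otherwise. Every paging policy is a fleet policy with the same cost.

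Conversely, given a fleet policy, cache the pages with $p_{it}\ge1$. If the requested page is absent, fetch it temporarily and then restore the cache. This costs at most the penalty $2U$ paid by the fleet policy. Now apply Theorem 2.1 with cost bound $2U$. □

Theorem 2.1 is a complexity result, and we report no numerical experiments. The constant in its exponent is doubly exponential in a power of $1/\varepsilon$. The running time is quasi-polynomial in $p_{\max}$ and $U$ themselves, rather than in their binary lengths. As in [16], one vehicle type cannot substitute for another. We do not know whether the same guarantee, with unequal prices and an exact size limit, is possible in polynomial time.

## References

[1] Bansal N, Buchbinder N, Naor J. A primal-dual randomized algorithm for weighted paging. Journal of the ACM 2012; 59(4):19.

[2] Bansal N, Coester C. Online metric allocation. arXiv:2111.15169.

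[3] Bartal Y. Probabilistic approximation of metric spaces and its algorithmic applications. Proceedings of FOCS; 1996.

[4] Buchbinder N, Naor J. Online primal-dual algorithms for covering and packing. Mathematics of Operations Research 2009; 34:270-286.

[5] Cesa-Bianchi N, Mansour Y, Stoltz G. Improved second-order bounds for prediction with expert advice. Machine Learning 2007; 66:321-352.

[6] Cetin S, Chen Y, Goldberg DA. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[7] Chawla S, Christou D. Stochastic weighted caching with per-request predictions. arXiv:2610.16045.

[8] Coester C, Tudose A. Markov metrical task systems. arXiv:2611.37867.

[9] Dehghani S, Ehsani S, Hajiaghayi M, Liaghat V, Seddighin S. Stochastic k-server: How should Uber work? arXiv:1705.05755.

[10] Fairstein Y, Naor J, Tsachor T. Distributional online weighted paging with limited horizon. Proceedings of APPROX; 2024.

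[11] Halman N, Nannicini G. Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680.

[12] Hochbaum DS, Shanthikumar JG. Convex separable optimization is not much harder than linear optimization. Journal of the ACM 1990; 37:843-862.

[13] Karlin AR, Phillips SJ, Raghavan P. Markov paging. SIAM Journal on Computing 2000; 30:906-922.

[14] Kesselheim T, Molinaro M, Patton K, Singla S. Online algorithms via minimax and posterior matching. arXiv:2608.01616.

[15] Kirby D. Is your fleet the right size? Operational Research Quarterly 1959; 10:252.

[16] Loxton R, Lin Q, Teo KL. A stochastic fleet composition problem. Computers & Operations Research 2012; 39:3177-3184.

[17] Lund C, Phillips S, Reingold N. Paging against a distribution and IP networking. Journal of Computer and System Sciences 1999; 58:222-231.

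[18] Pabbaraju C, Vakilian A. New and improved bounds for Markov paging. arXiv:2502.05511.

[19] Sherman J. Generalized preconditioning and undirected minimum-cost flow. Proceedings of SODA; 2017.

[20] Simms BW, Lamarre BG, Jardine AKS, Boudreau A. Optimal buy, operate and sell policies for fleets of vehicles. European Journal of Operational Research 1984; 15:183-195.

[21] Swamy C, Shmoys DB. Sampling-based approximation algorithms for multistage stochastic optimization. SIAM Journal on Computing 2012; 41:975-1004.

[22] Tardos É. A strongly polynomial algorithm to solve combinatorial linear programs. Operations Research 1986; 34:250-256.

[23] Zhang J, Jaillet P. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

[24] Zuzic G. A simple boosting framework for transshipment. Proceedings of ESA; 2023.
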